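# Complete the Depth Separation with Intra-layer Links: A Linear-or-Exponential Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth separation theorem exhibits a function that one architecture represents with few neurons and another cannot. Linking the neurons of a layer in pairs is known to lower the width threshold in such theorems by a constant factor. Here, we compare all intra-linked ReLU architectures of bounded height, where the height of a layer is the size of its largest group of linked neurons. A layer can be replaced by one layer that is at least as high, or by any two layers. We prove that these two rules are complete. If they turn one architecture into another, linear width suffices. Otherwise, the second architecture needs exponential width to beat the trivial squared error 1/4 on some function of the first, even with arbitrary weights and shortcuts. In particular, for every $H\ge2$, imitating $k$ layers of height $H$ by $2k-1$ layers of height $H-1$ takes exponential width, whereas $2k$ feedforward layers of linear width are enough.

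## 1 Introduction

The advantage of depth is usually explained in one of two ways. One may show that a complexity measure, such as the number of linear pieces, grows faster with depth than with width (Montúfar et al., 2014; Serra et al., 2018). Or one may construct a function that is cheap for a deep network and expensive for a shallow one (Telgarsky, 2016; Eldan & Shamir, 2016; Arora et al., 2016).

The paper *Rethink Depth Separation with Intra-layer Links* (Anonymous), called the source paper below, asks what changes when neurons of the same layer are linked. Its separation theorems state that pairwise links reduce the width a shallow network needs to $2/3$ of the feedforward value, and its Remark 3 notes that this reduction is not exponential. Fan et al. (2023) link larger groups and obtain gains that are exponential in the group size, or *height*. Both comparisons count pieces of univariate functions. At fixed depth and height this count is polynomial in the width, so the method can reveal only polynomial gaps.

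We determine exactly when the gap is exponential. Describe an architecture by its *profile*, the list of the heights of its hidden layers. Say that $\mathbf h'$ *covers* $\mathbf h$ if each layer of $\mathbf h$, in order, can be assigned either one layer of $\mathbf h'$ that is at least as high or two arbitrary layers. Our main result, Theorem 6, is the following dichotomy for fixed profiles:

> If $\mathbf h'$ covers $\mathbf h$, then it represents every width-$w$ network of profile $\mathbf h$ with width $O(w)$. Otherwise, for some $[0,1]$-valued such network and some input distribution, it needs width $2^{\Omega(w)}$ to reach squared error below $1/4-\varepsilon$.

Thus each additional unit of height gives an exponential gain, even against networks that are almost twice as deep and have links of their own. No two distinct profiles are polynomially equivalent. Even the position of the links matters, since $(2,1)$ and $(1,2)$ are exponentially separated in both directions. In the architecture of the source paper, the saving by a factor $2/3$ becomes a saving from $2^{\Omega(w)}$ to $w$.

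The proof has two stages. 1) Through bound estimation (Lemmas 3–5) and construction (Propositions 1–3), we show that one layer of height $h$ can neutralize a lower layer *together with the layer after it*. Functional space analysis (Proposition 4) shows that it can do no more. 2) We iterate this along the profile (Theorems 6 and 7).

## 2 Related Work

**Complexity analysis.** For $k$ hidden layers of widths $w_i$, the source paper bounds the number of pieces by $\prod_i(\frac32w_i+1)$ with pairwise links, against $\prod_i(w_i+1)$ without. Fan et al. (2023) give the bound $((2^H-1)W+1)^k$ for $W$ groups of height $H$ per layer.

**Construction analysis.** The closest lower bound is that of Safran (2026), who separates all adjacent feedforward depths exponentially. He places many small copies of a hard function so that a competitor's first layer is affine on most of them, and then deletes that layer. He traces this collapse principle to Safran et al. (2024). We borrow this recursion. Its general-position argument controls hyperplanes and deletes one layer per step. We also need to control the second layer, whose switching surfaces have exponentially many facets, and to do so in a way that distinguishes height $h-1$ from height $h$.

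For a single layer, qualitative obstructions are known. The function $\max\{0,x_1,x_2\}$ has no one-hidden-layer representation (Mukherjee & Basu, 2017), and linear combinations of maxima become more expressive as the number of arguments grows (Hertrich et al., 2021; Koutschan et al., 2023). Proposition 3 is an average-case relative of these facts. Appendix A uses the repeated Cauchy–Schwarz argument of Babai et al. (1992), which underlies the bounded fan-in lower bounds of Håstad & Goldmann (1991).

Brunck et al. (2026) prove that every ReLU network can be represented exactly with two hidden layers, and Zimmermann (2026) gives an explicit such network for the maximum. We use this only for exact simulation. Our lower bounds are self-contained.

## 3 Notation and Definition

**Notation 1 (intra-linked networks).** Let $\sigma(t)=\max\{t,0\}$. The neurons of each hidden layer are partitioned into ordered groups. The $j$-th neuron of a group outputs
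$$f_j=\sigma\Big(g_j+\sum_{l<j}c_{jl}f_l\Big),$$
where $g_j$ is an affine function of the preceding layer and the $c_{jl}$ are the link weights. The network's output is an affine function of the last hidden layer. In a network *with shortcuts*, the $g_j$ and the output may be affine functions of the input and of all earlier layers. All weights are arbitrary reals.

The *sign* of a number $t$ means $\mathbf 1[t>0]$, and the *state* of a neuron is the sign of its pre-activation.

**Definition 1 (Width, height and profile).** The width of a layer is its total number of neurons, and its height is the size of its largest group. The width of a network is the largest width of a hidden layer. A network has profile $(h_1,\dots,h_k)$ if it has $k$ hidden layers and the $j$-th has height at most $h_j$. The empty profile describes affine functions.

Feedforward networks have profile $(1,\dots,1)$. The source paper uses profile $(2,\dots,2)$ with link weights $-1$.

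**Definition 2 (Covering).** A profile $\mathbf h'$ covers $\mathbf h=(h_1,\dots,h_k)$ if an initial part of $\mathbf h'$ can be cut into $k$ consecutive segments, the $j$-th being either a single entry $\ge h_j$ or any two entries.

For example, $(2,1,1)$ and $(1,1,2)$ cover $(2,2)$, but $(1,2,1)$ does not.

**Notation 2 (the basic gate).** Put $\phi(x_1,\dots,x_h)=\sigma(\min_jx_j)$. One group of $h$ neurons computes $\phi$. This is clear for $h=1$. For $h\ge2$, take
$$f_1=\sigma(x_2-x_1),\qquad f_j=\sigma(x_{j+1}-x_j+f_{j-1})\quad(1<j<h),\qquad f_h=\sigma(x_h-f_{h-1}).$$
By induction, $f_j=x_{j+1}-\min\{x_1,\dots,x_{j+1}\}$ for $j<h$, so $f_h=\phi$. Our hard functions use no other links. In particular, they link only consecutive neurons, with weights $\pm1$.

## 4 Complete the Depth Separation with Intra-layer Links

We first recall the two results that we strengthen. Neither is used in the proofs.

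**Theorem 1 (Source paper, Theorem 10).** *Some univariate function of a deep network of width 2 needs width at least $w$ in a feedforward network with one hidden layer, but only width $2w/3$ if the neurons of that layer are linked in pairs.*

Theorem 11 of that paper asserts the same factor against two hidden layers.

**Theorem 2 (Safran, 2026).** *For all $d,k\ge2$, there are a function $\mathbb R^d\to[0,1]$, computed by $k$ feedforward hidden layers of width $O(d^4)$, and a distribution under which every feedforward network with $k-1$ hidden layers and width at most $2^d/(2d(k-1))$ has squared error at least $1/24$.*

### 4.1 One Higher Layer Can Neutralize Two Layers

#### 4.1.1 Upper Bound Estimation

We bound how much a low group can detect. Given a group and $b\in\{0,1\}^{j-1}$, define its *test forms* recursively by
$$\ell_{j,b}=g_j+\sum_{l<j}c_{jl}\,b_l\,\ell_{l,(b_1,\dots,b_{l-1})}.$$

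**Lemma 3.** *The test forms of a group lie in the span of its functions $g_j$, and their signs determine the states of its neurons. Once the states are fixed, each output is a fixed linear combination of the $g_j$. A layer of width $N$ and height at most $H$ has at most $2^{H-1}N$ test forms.*

*Proof.* By induction, if $b$ lists the states of the first $j-1$ neurons, then $\ell_{j,b}$ is the pre-activation of the $j$-th. This neuron has $2^{j-1}\le2^{H-1}$ test forms. ∎

Next, split the input coordinates into $J$ parts, and write an affine form as $\ell(x)=\ell_0+\sum_{e=1}^J\langle\ell_e,x_e\rangle$. For $R>1$ and an integer $S\ge1$, draw *random scales*
$$\lambda_e=R^{eS+\nu_e},\qquad \nu_1,\dots,\nu_J\text{ independent and uniform in }\{1,\dots,S\}.\tag{1}$$
Note that $\lambda_1\ge R$ and $\lambda_{e+1}\ge R\lambda_e$. Define the weights $W_0=|\ell_0|$ and $W_e=\lambda_e\|\ell_e\|_1$. An index $e\in\{0,\dots,J\}$ *dominates* $\ell$ if $W_e>0$ and $W_e\ge RW_{e'}$ for all $e'\ne e$.

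**Lemma 4 (A low group sees few scales).**

*(a) A fixed nonzero form has no dominating index with probability at most $J(J+1)/S$.*

*(b) If $R\ge h$, the forms in a linear space of dimension at most $h-1$ have at most $h-1$ distinct dominating indices.*

*Proof.* (a) Take $e<e'$ with nonzero weights. Given the other scales, at most two values of $\nu_{e'}$ put $W_{e'}/W_e$ in $(1/R,R)$. There are at most $J(J+1)/2$ pairs. If no ratio lies in this interval, the index of largest weight dominates.

(b) Any $h$ forms in the space are linearly dependent, and multiplying a form by a nonzero scalar preserves domination. So if the claim failed, some nonempty family of at most $h$ forms with distinct dominating indices would sum to zero. Choose the member whose dominating weight $W$ is largest, and let $e$ be its index. Every other member has weight at most $W/R$ at $e$. The triangle inequality gives $W\le(h-1)W/R<W$, a contradiction. ∎

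The main estimate concerns a finite probability space. Fix integers $h,n,m\ge1$ and put $r=\lceil2(n+m)/n\rceil$, so that
$$2(n+m)\le nr\le3n+2m.$$
There are $hn$ *blocks*. Block $i$ has $h$ *digits*: an *address* $a_i\in\{1,\dots,r\}$ and *bits* $\beta_{i1},\dots,\beta_{i,h-1}\in\{0,1\}$. All digits are independent and uniform, and $\omega$ denotes their list. Put
$$\chi_i=\prod_{j<h}\beta_{ij},\qquad \gamma(s)=(s,s^2,\dots,s^m),\qquad\gamma_{i,a}=\gamma\Big(\frac{(i-1)r+a}{hnr}\Big)\quad(1\le a\le r).$$
A function of $\omega$ has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ digits. Finally, set
$$\delta=4\big(hn(r+h)\big)^{h-1}\exp(-4n/8^h).\tag{2}$$

**Lemma 5 (Low-degree functions rarely cancel all blocks).** *There is $\tau=\tau(h,n,m)>0$ with the following property. Let $P_1,\dots,P_{hn}$ be real-valued and $Q$ be $\mathbb R^m$-valued, all of degree at most $h-1$, and put*
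$$D_i=P_i+\chi_i\langle Q,\gamma_{i,a_i}\rangle.\tag{3}$$
*Then $\Pr\big[\,Q\ne0\text{ and }\max_i|D_i|\le\tau\|Q\|_1\big]\le\delta/2$.*

*Proof.* See Appendix A. ∎

The constant $\tau$ does not depend on $P$ or $Q$. This is why the competing network may have arbitrary weights.

#### 4.1.2 Construction

Let $p=h(h+1)n$, and write $x\in\mathbb R^p$ as $(u_i,t_i,v_i)_{i\le hn}$ with $u_i,t_i\in\mathbb R$ and $v_i\in\mathbb R^{h-1}$. With the convention $\gamma_{i,0}=0$, define $F:\mathbb R^p\to\mathbb R^m$ by
$$F(x)=\sum_{i=1}^{hn}\sum_{a=1}^r(\gamma_{i,a}-\gamma_{i,a-1})\Big[\phi\big(u_i-(2a-1)t_i,\,v_i\big)-\phi\big(u_i-2at_i,\,v_i\big)\Big].\tag{4}$$
This map is positively homogeneous. One hidden layer of height $h$ computes it with $2h^2nr\le2h^2(3n+2m)$ neurons.

Call $G:\mathbb R^p\times\mathbb R^m\to\mathbb R$ *$(h-1,M)$-gated* if it is a finite sum
$$G(x,y)=\sum_\iota\Gamma_\iota(x)A_\iota(x,y)$$
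with the following properties. Each $A_\iota$ is affine. Each $\Gamma_\iota$ is a function of the signs of a set of affine forms of $x$ that spans a space of dimension at most $h-1$. At most $M$ forms occur altogether. The sets may be empty, so every affine function is gated.

**Proposition 1 (Gated functions rarely switch near the graph of $F$).** *For every $M$ and every $\rho>0$, there is a bounded random vector $X\in\mathbb R^p$ such that the following holds for each $(h-1,M)$-gated $G$. With probability at least $1-\delta$, the sign of $G(X,F(X)+z)$ is constant on $\|z\|_\infty<\rho$.*

*Proof.* See Appendix B. ∎

Two independent copies of this construction neutralize two layers.

**Proposition 2 (Collapse of two layers).** *For every $H\ge h$, every $N$ and every $\rho>0$, there are bounded random vectors $X,X'\in\mathbb R^p$ with the following property. Take two hidden layers on $\mathbb R^{2p+m}$, with shortcuts and of width at most $N$. Suppose that the first has height at most $h-1$ and the second has height at most $H$; either may be empty. With probability at least $1-2^HN\delta$, all their neurons are affine functions of $z$ on the set*
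$$\big\{(X,\ X',\ F(X)+F(X')+z):\ \|z\|_\infty<\rho\big\}.\tag{5}$$

*Proof.* Let $M=2^{H-1}N$. Take $X'$ from Proposition 1 with radius $\rho$. Independently, take $X$ from Proposition 1 with radius $\rho'=\rho+\sup\|F(X')\|_\infty$.

*First layer.* Condition on $X'$. Each first-layer test form is then affine in the remaining inputs, and hence gated. So, outside an event of probability at most $M\delta$, all first-layer states are constant on $\{(X,X',F(X)+z'):\|z'\|_\infty<\rho'\}$. In that case the states on the set (5) equal the states at the point $(X,X',F(X))$.

*Second layer.* Now condition on $X=x$ instead. A second-layer test form $\ell$ is affine in the input and the first-layer outputs. Let $G_\ell(x',y)$ be its value at the input $(x,x',F(x)+y)$ when the first-layer neurons are frozen in the states they have at $(x,x',F(x))$.

By Lemma 3, $G_\ell$ is an affine function plus a sum of terms $\Gamma(x')A(x',y)$. Here $A$ is affine, and $\Gamma$ indicates that a given group has a given list of states at $(x,x',F(x))$. This indicator is determined by the signs of that group's test forms. As affine forms in $x'$, these span a space of dimension at most $h-1$. Thus $G_\ell$ is $(h-1,M)$-gated. Outside an event of probability at most $M\delta$, every $G_\ell(X',F(X')+z)$ therefore has constant sign on $\|z\|_\infty<\rho$.

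Outside both events, $G_\ell(X',F(X')+z)$ is the true value of $\ell$ on (5). All states of both layers are then constant on (5), so all outputs are affine there. ∎

The recursion also needs a hard function for the last layer.

**Proposition 3 (The last layer).** *There is $B_h:\mathbb R^h\to[0,1]$, computed by one hidden layer of height $h$ and width $h2^h$, with the following property. For every $N$ and every $\varepsilon>0$, there is a bounded random vector $Z$ such that*
$$\mathbb E\big(B_h(Z)-\hat T(Z)\big)^2\ge\tfrac14-\varepsilon$$
*whenever $\hat T$ is affine, or has one hidden layer of height at most $h-1$ and width at most $N$, with shortcuts allowed.*

*Proof.* For $s\in\{\pm1\}^h$ write $\Pi(s)=\prod_es_e$, and set
$$B_h(x)=\sum_{s:\,\Pi(s)=1}\big[\phi(s_1x_1,\dots,s_hx_h)-\phi(s_1x_1-1,\dots,s_hx_h-1)\big].$$
Each summand lies in $[0,1]$ and vanishes outside its own open orthant. Hence $0\le B_h\le1$.

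Fix $L>4$ and draw the scales (1) with $J=h$ and $R=2hL$. Independently, let $s$ be uniform, and let $t$ equal $L$ with probability $1/L$ and $1$ otherwise. Put $Z=t\,(s_1\lambda_1,\dots,s_h\lambda_h)$. Then $B_h(Z)=(1+\Pi(s))/2$.

By Lemmas 3 and 4(a), with probability at least $1-2^hNh(h+1)/S$ every nonzero test form of $\hat T$ has a dominating index. Fix such scales. Since $R=2hL$, the dominating term of a form exceeds the sum of the others in absolute value, for both values of $t$. So the sign of the form depends only on the corresponding $s_e$, or is constant if the index is $0$. By Lemma 4(b), the states of each group depend on at most $h-1$ entries of $s$, and not on $t$.

Separating constant and linear terms gives $\hat T(Z)=U(s)+tV(s)$, where $U$ is a sum of functions that each omit some $s_e$. Thus $\mathbb E_s[U\Pi]=0$. With $c=\mathbb E_s[V\Pi]$, we get $\mathbb E_s[(B_h-\hat T)\Pi]=\frac12-tc$. Cauchy–Schwarz and minimization over $c$ yield
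$$\mathbb E_{s,t}(B_h-\hat T)^2\ge\mathbb E_t\big(\tfrac12-tc\big)^2\ge\frac14\Big(1-\frac{(\mathbb Et)^2}{\mathbb Et^2}\Big)\ge\frac14-\frac1L,$$
because $\mathbb Et\le2$ and $\mathbb Et^2\ge L$. Now take $L$ and $S$ large. ∎

#### 4.1.3 Functional Space Analysis

Conversely, a linked layer is never worth more than two feedforward layers.

**Proposition 4 (Two layers replace one).** *Consider a layer of width $w$ and height at most $H$.*

*(a) There are feedforward networks $\Phi_K$, $K=1,2,\dots$, with two hidden layers of width at most $2^Hw$, such that at each input $\Phi_K$ equals the output of the layer for all large $K$. On each bounded set they are bounded uniformly in $K$.*

*(b) Two feedforward hidden layers of width at most $C_Hw$ compute the output of the layer exactly, where $C_H$ depends only on $H$.*

*Proof.* (a) The first layer computes $\sigma(\ell)$ and $\sigma(\ell-1/K)$ for each test form $\ell$. Put $\psi(\ell)=K(\sigma(\ell)-\sigma(\ell-1/K))\in[0,1]$. For each group and each pair $(j,b)$, the second layer computes
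$$\sigma\Big(\sigma(\ell_{j,b})-K\sum_{l<j}\big|\psi(\ell_{l,(b_1,\dots,b_{l-1})})-b_l\big|\Big).$$
Each absolute value equals $\psi$ or $1-\psi$, so this is a feedforward neuron. Its value lies in $[0,\sigma(\ell_{j,b})]$, which gives the uniform bound.

At a fixed input and for large $K$, $\psi(\ell)$ is the sign of $\ell$. The sum over $l$ then vanishes if $b$ lists the true states. Otherwise it is at least $1$, by considering the first wrong entry of $b$. Summing the neurons over $b$ therefore gives $f_j$ for large $K$.

(b) Differences of two maxima of linear forms are closed under sums and scalar multiples. They are also closed under $\sigma$, since $\sigma(U-V)=\max\{U,V\}-V$. Hence each $f_j$ is a difference of two maxima of linear forms in the $g_l$, and the number of forms is bounded in terms of $H$. For every $q$, the maximum of $q$ real numbers is computed exactly by a feedforward ReLU network with two hidden layers (Brunck et al., 2026; Zimmermann, 2026, Theorem 1). Use two such networks per neuron. ∎

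### 4.2 Classify the Depth Separation Theorems with Intra-layer Links

**Theorem 6 (The dichotomy).** *Let $\mathbf h=(h_1,\dots,h_k)$, $k\ge1$, and $\mathbf h'$ be profiles with entries at most $H$.*

*(i) Suppose that $\mathbf h'$ covers $\mathbf h$. Then every network of profile $\mathbf h$ and width $w$ is represented exactly with profile $\mathbf h'$ and width at most $C_Hw$. For every compactly supported distribution $\mu$, it is also an $L^2(\mu)$-limit of networks of profile $\mathbf h'$ and width at most $2^Hw$.*

*(ii) Suppose that $\mathbf h'$ does not cover $\mathbf h$. For every $n\ge1$ there is $T:\mathbb R^d\to[0,1]$, with $d\le4H^2kn$, that is computed with profile $\mathbf h$ and width at most $\max\{40H^4kn,\,H2^H\}$ and has the following property. For every $\varepsilon\in(0,\frac14)$, there is a compactly supported, absolutely continuous distribution $\mu$ such that*
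$$\mathbb E_\mu(T-\hat T)^2\ge\tfrac14-\varepsilon$$
*for every network $\hat T$ of profile $\mathbf h'$, with or without shortcuts, whose width is at most*
$$\frac{\varepsilon\,\exp(4n/8^H)}{(16H^3kn)^H}.\tag{6}$$
*Neither $T$ nor $\mu$ depends on $\mathbf h'$.*

*Proof.* (i) Keep each layer whose segment is a single entry. Apply Proposition 4 to each layer whose segment has two entries, absorbing the affine output map into the next layer. Unused layers of $\mathbf h'$ copy their nonnegative inputs. Proposition 4(b) gives the exact representation. With Proposition 4(a), induction over the layers shows that the resulting networks are eventually exact at every input and are uniformly bounded on bounded sets. Dominated convergence gives the limit.

(ii) *The function.* Put $T_k=B_{h_k}$ and $m_k=h_k$. For $j=k-1,\dots,1$, let $F_j$ be the map (4) with $h=h_j$ and $m=m_{j+1}$, and define
$$T_j(x,x',y)=T_{j+1}\big(y-F_j(x)-F_j(x')\big).$$
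This function has $m_j=m_{j+1}+2h_j(h_j+1)n$ inputs, so $m_j\le4H^2(k-j+1)n$. Set $T=T_1$.

For $j<k$ and $m=m_{j+1}$, we have $3n+2m+Hn\le8H^2kn$. Writing $y=\sigma(y)-\sigma(-y)$, one layer of height $h_j$ computes the argument of $T_{j+1}$ with at most
$$2m+4H^2(3n+2m)\le40H^4kn$$
neurons. So $T$ has the stated profile and width.

At every level, the number (2) is at most $\delta_*=4(8H^3kn)^{H-1}\exp(-4n/8^H)$. Let $N$ be the integer part of (6). Then
$$k\,2^HN\delta_*\le\varepsilon/2.\tag{7}$$

*The distribution.* Take $Z_k$ from Proposition 3 with parameters $N$ and $\varepsilon/2$. Given $Z_{j+1}$, choose $\rho>\sup\|Z_{j+1}\|_\infty$. Take $(X,X')$ from Proposition 2, independent of $Z_{j+1}$, and put
$$Z_j=\big(X,\ X',\ F_j(X)+F_j(X')+Z_{j+1}\big).$$
Then $Z_j$ is bounded and $T_j(Z_j)=T_{j+1}(Z_{j+1})$.

*The induction.* Let $\hat T$ be any network with shortcuts, of width at most $N$, whose profile has entries at most $H$ and does not cover $(h_j,\dots,h_k)$. We claim that
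$$\mathbb E\big(T_j(Z_j)-\hat T(Z_j)\big)^2\ge\big(\tfrac14-\tfrac\varepsilon2\big)\big(1-2^HN\delta_*\big)^{k-j}.\tag{8}$$
For $j=k$, the profile of $\hat T$ is empty or is a single entry smaller than $h_k$. So (8) is Proposition 3.

For $j<k$, mark some initial layers of $\hat T$. If the first entry of its profile is at least $h_j$, mark only the first layer. Otherwise mark the first two layers, or all layers if there are fewer than two. The profile of the unmarked layers does not cover $(h_{j+1},\dots,h_k)$. Indeed, either it is empty, or the marked part is an admissible segment for $h_j$.

Proposition 2 applies to the marked layers. In the first case, the marked layer plays the role of the second layer, after an empty first layer. So with probability at least $1-2^HN\delta_*$ over $(X,X')$, all marked neurons are affine in $z$ on the set (5). Substitute these affine functions into the rest of $\hat T$. The result is a network in $z$, with shortcuts and with the unmarked profile, that agrees with $\hat T$ on (5). Since $Z_{j+1}$ is independent of $(X,X')$, the induction hypothesis bounds its conditional error from below. This proves (8).

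By (7) and (8), the error under $Z_1$ is at least $\frac14-\frac58\varepsilon$.

*Smoothing.* Let $\mu$ be the law of $Z_1+\zeta$, where $\zeta$ is independent and uniform in a small ball about $0$. For each fixed $\zeta$, the translate $\hat T(\cdot+\zeta)$ has the same profile and width as $\hat T$. Therefore
$$\big\|T(Z_1+\zeta)-\hat T(Z_1+\zeta)\big\|_{L^2}\ge\sqrt{\tfrac14-\tfrac58\varepsilon}-\operatorname{Lip}(T)\,\|\zeta\|.$$
A small enough ball, chosen independently of $\hat T$, gives the theorem. ∎

**Remark 1 (Sharpness).** The constant function $1/2$ has error at most $1/4$, so the constant $1/4$ cannot be raised. The exponential order is also correct. A network with $k$ hidden layers of width $w$ can be regarded as a single group of at most $kw$ neurons. By Proposition 4(a), two feedforward layers of width $kw2^{kw}$ approximate it arbitrarily well. Hence, for fixed profiles and fixed $\varepsilon$, if $\mathbf h'$ has at least two entries and does not cover $\mathbf h$, the worst-case width is $2^{\Theta(w)}$.

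**Theorem 7 (Height $H$ vs $H-1$, depth $k$ vs $2k-1$).** *Fix $H\ge2$, $k\ge1$ and $\varepsilon\in(0,\frac14)$. For all large $w$, there are a $[0,1]$-valued function $T$ and a distribution such that:*

1. *$T$ is represented by $k$ hidden layers of height $H$ and width at most $w$;*
2. *$T$ is represented by $2k$ feedforward hidden layers of width $O(w)$;*
3. *every network with at most $2k-1$ hidden layers of height at most $H-1$ needs width $2^{\Omega(w)}$ to reach squared error below $\frac14-\varepsilon$.*

*Proof.* A profile with entries at most $H-1$ covers the profile $(H,\dots,H)$ of length $k$ exactly when it has at least $2k$ entries. Apply Theorem 6 with $n=\lfloor w/(40H^4k)\rfloor$. ∎

**Remark 2 (Comparison with Theorem 1).** For $H=2$, our network has precisely the architecture of the source paper, with all neurons paired and all link weights $-1$. The gate is $\sigma(x_2-\sigma(x_2-x_1))$, and the neurons that copy $y$ form the pairs $\sigma(y)$ and $\sigma(-y-\sigma(y))=\sigma(-y)$. The linked width is at most $640kn$, while the feedforward width must exceed $\varepsilon e^{n/16}/(128kn)^2$.

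**Corollary 8.** *Any two distinct nonempty profiles are exponentially separated in at least one direction. Moreover, $k+1$ feedforward hidden layers are exponentially separated from $k$ hidden layers of any fixed height.*

*Proof.* A covering profile is at least as long as the profile it covers, which gives the second claim. If two profiles cover each other, they have equal length, so all segments are single entries. They then agree entry by entry. ∎

**Remark 3 (Comparison with Theorem 2).** For $H=1$ and fixed $k$, Theorem 6 gives the feedforward hierarchy with linear instead of quartic target width, and with error $\frac14-\varepsilon$ instead of $\frac1{24}$. Safran's construction has two advantages that ours lacks. Its input dimension does not grow with $k$, and its support has an explicit, singly exponential radius.

## 5 Discussion and Conclusion

**Inner and outer links.** The lower bounds allow the competitor all shortcuts between layers, while the hard functions use none. So residual or dense connections cannot compensate for a missing unit of height.

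**Limitations.** The input dimension grows with the width. This is unlike the univariate setting of the source paper, where an exponential gap is impossible at fixed depth and height. The distributions spread over exponentially many scales, and the constant $\tau$ comes from a compactness argument. We make no claim for regular targets and distributions, where separations between larger constant depths face circuit-complexity barriers (Vardi & Shamir, 2020). We have not optimized the dependence of the exponent on $k$ and $H$.

Through bound estimation, construction and functional space analysis, we have classified the depth separations between intra-linked architectures of bounded height. A layer is matched by one layer that is at least as high, or by any two layers. Every comparison that these rules do not provide costs exponential width.

## References

Anonymous. Rethink depth separation with intra-layer links. Manuscript under double-blind review.

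R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. arXiv:1611.01491, 2016.

L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45, 1992.

F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

F.-L. Fan, Z.-Y. Li, H. Xiong, and T. Zeng. On expressivity of height in neural networks. arXiv:2305.07037 (revised version), 2023.

J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1, 1991.

C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*, 2021.

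C. Koutschan, B. Moser, A. Ponomarchuk, and J. Schicho. Representing piecewise linear functions by functions with small arity. Preprint, 2023.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

I. Safran, D. Reichman, and P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.

T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

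J. P. Zimmermann. Two hidden layers suffice: The caterpillar net. arXiv:2610.26795, 2026.

## A Proof of Lemma 5

We first treat the exact equations $D_i=0$ with constant $Q$, then allow $Q$ to vary, and finally pass to approximate equations. Put $\alpha=\exp(-2^{1-2h}n)$.

**Step 1 (constant $Q$).** *Let $I$ be a set of $n$ blocks, let $q\ne0$, and let the $P_i$ have degree at most $h-1$ in the digits of these blocks. Then the equations*
$$P_i+\chi_i\langle q,\gamma_{i,a_i}\rangle=0\qquad(i\in I)\tag{9}$$
*hold simultaneously with probability at most $\alpha$.*

Let $\pi_i=\max_c\Pr[\langle q,\gamma_{i,a_i}\rangle=c]$. The polynomial $\langle q,\gamma(s)\rangle$ is nonconstant and has degree at most $m$. It takes a common value at $r\pi_i$ nodes of block $i$, and the nodes of different blocks lie in disjoint intervals. Rolle's theorem gives $\sum_{i\in I}(r\pi_i-1)\le m-1$. Hence
$$\sum_{i\in I}\pi_i\le\frac{n+m}r\le\frac n2.$$

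Arrange the bits into the $h-1$ families $(\beta_{ij})_{i\in I}$, one for each $j$. Draw two independent copies of each family, written $\beta^0_{ij}$ and $\beta^1_{ij}$, and keep a single copy of the addresses. Let $\varrho$ be the probability of (9). Applying Cauchy–Schwarz once per family gives
$$\varrho^{2^{h-1}}\le\Pr\big[\text{(9) holds for all }2^{h-1}\text{ choices of copies}\big].$$

On this event, take the alternating sum of the $i$-th equation over all choices. A summand of $P_i$ that involves an address involves at most $h-2$ bits. It therefore omits a whole family and cancels. What remains is
$$\Delta_i\langle q,\gamma_{i,a_i}\rangle=c_i,\qquad\Delta_i=\prod_{j<h}(\beta^1_{ij}-\beta^0_{ij}),$$
where $c_i$ depends only on the bits. Given the bits, these equations concern independent addresses, so they all hold with probability at most $\prod_{i:\Delta_i\ne0}\pi_i$. The events $\Delta_i\ne0$ are independent, each of probability $2^{1-h}$. Thus
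$$\varrho^{2^{h-1}}\le\prod_{i\in I}\big(1-2^{1-h}(1-\pi_i)\big)\le\exp(-2^{-h}n),$$
and $\varrho\le\alpha$. The argument includes $h=1$, where the $P_i$ are constants and $\Delta_i=1$.

**Step 2 (variable $Q$).** *Let $0\le j\le h-1$ and let $I$ consist of $(j+1)n$ blocks. In the digits of these blocks, let the $P_i$ have degree at most $h-1$ and let $Q$ have degree at most $j$. Then*
$$\Pr\big[Q\ne0\text{ and }D_i=0\text{ for all }i\in I\big]\le\alpha_j:=2\alpha^{2^{-j}}.$$

Step 1 gives the case $j=0$. For $j\ge1$, call the event $\mathcal E$. Split the digits as $(\omega',\omega'')$, where $\omega'$ belongs to $jn$ of the blocks and $\omega''$ to the other $n$. Let $\omega''_0,\omega''_1$ be independent copies of $\omega''$. By Cauchy–Schwarz,
$$\Pr[\mathcal E]^2\le\Pr\big[(\omega',\omega''_0)\in\mathcal E\text{ and }(\omega',\omega''_1)\in\mathcal E\big].$$
Split the event on the right according to whether $\tilde Q=Q(\omega',\omega''_1)-Q(\omega',\omega''_0)$ vanishes.

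*Case $\tilde Q\ne0$.* Fix $\omega''_0$ and $\omega''_1$. The summands of $Q$ that depend only on $\omega'$ cancel, so $\tilde Q$ has degree at most $j-1$ in $\omega'$. For each block $i$ of $\omega'$, subtract the two equations $D_i=0$. This gives a system of the same form in $\omega'$, with $\tilde Q$ in place of $Q$. By induction, this case has probability at most $\alpha_{j-1}$.

*Case $\tilde Q=0$.* Fix $(\omega',\omega''_0)\in\mathcal E$ and put $q=Q(\omega',\omega''_0)\ne0$. Then $\omega''_1$ must solve a system (9) on its own $n$ blocks. By Step 1, this case has probability at most $\alpha$.

Therefore $\Pr[\mathcal E]^2\le\alpha_{j-1}+\alpha\le3\alpha^{2^{1-j}}\le\alpha_j^2$. In particular, for all $hn$ blocks the bound is $\alpha_{h-1}=2\exp(-4n/8^h)$.

**Step 3 (approximate equations).** Let $\mathcal V$ be the space of real functions of degree at most $h-1$. It is spanned by products of $h-1$ factors, each of which is the constant $1$, a bit, or an indicator $\mathbf 1[a_i=a]$ with $a<r$. So $\dim\mathcal V\le(hn(r+h))^{h-1}$.

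Call a set $\mathcal B$ of digit lists *$\tau$-solvable* if some $P,Q$ of degree at most $h-1$ satisfy $Q\ne0$ and $\max_i|D_i|\le\tau\|Q\|_1$ throughout $\mathcal B$. Call it *nearly solvable* if it is $\tau$-solvable for every $\tau>0$. Both properties pass to subsets. There are only finitely many sets $\mathcal B$, so for some $\tau>0$ every $\tau$-solvable set is nearly solvable. By (2), it now suffices to prove that every nearly solvable $\mathcal B$ satisfies
$$\Pr[\mathcal B]\le\alpha_{h-1}\dim(\mathcal V|_{\mathcal B}),\tag{10}$$
where $\mathcal V|_{\mathcal B}$ is the space of restrictions to $\mathcal B$.

We use induction on this dimension. The empty set is trivial. For nonempty $\mathcal B$, take witnesses $P,Q$ along a sequence $\tau\to0$, scaled so that $\max_{\mathcal B}\|Q\|_1=1$. By (3), the restrictions of the $P_i$ are bounded too. Along a subsequence, all these restrictions converge in the finite-dimensional space $\mathcal V|_{\mathcal B}$. Extend the limits to $P^*,Q^*$ of degree at most $h-1$. They satisfy all equations $D_i=0$ on $\mathcal B$, and $Q^*$ is not identically zero on $\mathcal B$.

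By Step 2, the part of $\mathcal B$ where $Q^*\ne0$ has probability at most $\alpha_{h-1}$. The remaining part $\mathcal B_0$ is nearly solvable. Some coordinate of $Q^*$ vanishes on $\mathcal B_0$ but not on all of $\mathcal B$, so $\dim(\mathcal V|_{\mathcal B_0})<\dim(\mathcal V|_{\mathcal B})$. The induction hypothesis gives (10). ∎

## B Proof of Proposition 1

It suffices to treat one value of $\rho>0$. Indeed, $F$ is positively homogeneous, and $G(cx,cy)$ is gated whenever $G$ is. So replacing $X$ by $cX$, with $c>0$, replaces $\rho$ by $c\rho$. We take $\rho=\tau\delta/8$, with $\tau$ from Lemma 5.

**The random vector.** Split the coordinates into $J=h^2n$ parts, one for each digit. The address $a_i$ owns $(u_i,t_i)$, and the bit $\beta_{ij}$ owns $v_{ij}$. Number the parts so that all addresses come before all bits. Choose $S$, then $\kappa\in(0,\frac14]$, and then $R$, so that
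$$\frac{MJ(J+1)}S\le\frac\delta8,\qquad32MJr(r+1)\kappa\le\frac\delta8,\qquad R=\frac{2J(2r+1)}\kappa.$$
Independently draw the scales (1), the digits $\omega$, a uniform $\theta\in[\frac14,\frac34]$, and uniform $\eta_1,\dots,\eta_{hn}\in[0,1]$. Write $e(i)$ and $e(i,j)$ for the indices of $a_i$ and $\beta_{ij}$. Define the bounded vector $X$ by
$$u_i=\lambda_{e(i)}(2a_i+\theta),\qquad t_i=\lambda_{e(i)}+\eta_i,\qquad v_{ij}=\lambda_{e(i,j)}(2\beta_{ij}-1).$$

Since $\lambda_{e(i)}\ge R\ge8(2r+1)$ and $\lambda_{e(i,j)}\ge R\lambda_{e(i)}$, we have
$$2a_it_i\le u_i\le(2a_i+1)t_i,\qquad|v_{ij}|\ge u_i.$$
Hence $\phi(u_i-ct_i,v_i)=\chi_i\sigma(u_i-ct_i)$ for $c\ge0$, and the bracket in (4) equals $\chi_it_i\mathbf 1[a\le a_i]$. The sum over $a$ telescopes to
$$F(X)=\sum_it_i\chi_i\gamma_{i,a_i}.\tag{11}$$

**Good scales.** Fix a gated $G=\sum_\iota\Gamma_\iota A_\iota$. Call $(\lambda,\theta)$ *good* if each nonzero form $\ell$ used by the $\Gamma_\iota$ has a dominating index and satisfies
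$$\big|\langle\ell_e,(2a+\theta,1)\rangle\big|\ge2\kappa\|\ell_e\|_1\quad\text{for every address index }e\text{ and all }1\le a\le r.\tag{12}$$

To estimate the chance that one inequality (12) fails, assume $\ell_e\ne0$ and normalize $\ell_e=(c,c')$ with $|c|+|c'|=1$. Failure for some $\theta$ implies $1-|c|<\frac12+(2r+1)|c|$, so $|c|>1/(4r+4)$. The failing values of $\theta$ then lie in an interval of length $4\kappa/|c|$, which has probability at most $32(r+1)\kappa$. By Lemma 4(a) and a union bound, $(\lambda,\theta)$ is good with probability at least $1-\delta/4$. Fix a good pair.

**The gates have low degree.** An address part contributes
$$\lambda_e\big\langle\ell_e,\,(2a_i+\theta,\ 1+\eta_i/\lambda_e)\big\rangle$$
to $\ell(X)$, and a bit part contributes $\pm\lambda_e\ell_e$. By (12) and $1/\lambda_e\le\kappa$, the contribution of each part $e$ has absolute value between $\kappa W_e$ and $(2r+1)W_e$, and its sign depends only on the digit that owns the part. The constant term has absolute value $W_0$.

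If $e$ dominates $\ell$, the other contributions total at most $J(2r+1)W_e/R=\kappa W_e/2$ in absolute value. So the sign of $\ell(X)$ depends only on the digit with index $e$, and is constant if $e=0$. Zero forms also have constant sign. By Lemma 4(b), each $\Gamma_\iota(X)$ depends on at most $h-1$ digits and does not depend on $\eta$. Consequently,
$$P_i=\sum_\iota\Gamma_\iota(X)\,\partial_{t_i}A_\iota,\qquad Q=\sum_\iota\Gamma_\iota(X)\,\nabla_yA_\iota$$
are functions of $\omega$ of degree at most $h-1$.

**Anti-concentration.** We have
$$G(X,F(X)+z)=G(X,F(X))+\langle Q,z\rangle.$$
Its sign is constant on $\|z\|_\infty<\rho$ unless $Q\ne0$ and $|G(X,F(X))|<\rho\|Q\|_1$.

For fixed $\omega$, equation (11) shows that $G(X,F(X))$ is affine in $\eta$, and that the coefficient of $\eta_i$ is exactly the quantity $D_i$ in (3). By Lemma 5, outside a set of $\omega$ of probability at most $\delta/2$, either $Q=0$ or $|D_i|>\tau\|Q\|_1>0$ for some $i$. In the latter case, integrating over that $\eta_i$ gives
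$$\Pr_\eta\big[\,|G(X,F(X))|<\rho\|Q\|_1\big]\le\frac{2\rho}\tau=\frac\delta4.$$
The total failure probability is at most $\delta/4+\delta/2+\delta/4=\delta$. ∎
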